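\documentclass[oneside,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}

\begin{document}

\title{Hoeffding's Binomial Comparison on Generalized Polymatroids: Bounding the False Alarms of Canary Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

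\begin{abstract}
Surveillance charts are often calibrated on binomial or Poisson counts, although the sampled subjects have unequal risks. For a single count, theorems of Hoeffding and of Anderson and Samuels show that this is conservative on every interval with integer endpoints that contains the mean. We extend these theorems to every dimension. Let the coordinates of a vector be independent copies of a sum of independent Bernoulli variables. The probability of any integral generalized polymatroid containing the mean vector is then at least its value for binomial coordinates with the same mean and at least as many trials. The binomial value in turn decreases to the Poisson value. Convexity of the set does not suffice. Consequently, for a CUSUM chart whose reference value is an integer no smaller than the baseline mean, a threshold calibrated on a large sample with equal risks remains valid for any smaller sample with no greater total risk. The Poisson run length is the exact worst case. For non-integer reference values and thresholds of at least one, raising the threshold by one case suffices. The unchanged chart can detect outbreaks more slowly in the smaller sample. When risks are equal within each sample and the outbreak is at least proportionally as strong in the smaller one, a randomized version recovers the average delay up to a rounding factor and one day.
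\end{abstract}

\section{Introduction}\label{sec:intro}

An outbreak of an endemic disease must be detected against a background of ordinary cases. \citet{Stoepker2024} proposed doing so with a small sample of high-risk subjects, the ``canaries'', in place of a large sample of low-risk subjects. For a single binomial test he proved a finite-sample comparison of the two designs. For daily monitoring with a CUSUM chart he argued through Poisson approximations, and left open how these approximations affect the run length.

The obstacle is the following. Two samples with the same expected number of cases have different count distributions, and neither is stochastically larger than the other. For one day, the classical remedy is the theorem of \citet{Hoeffding1956}: unequal risks make an interval around the mean more probable. A run length, however, depends on all the overlapping windows of a long series of counts. One therefore needs Hoeffding's theorem for a high-dimensional region. For general convex regions that statement is false (Remark~\ref{rem:convex}).

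We show that it is true for a large and familiar class of regions, the integral generalized polymatroids. In practical terms, if subjects and days are independent and the chart has an integer reference value at or above the baseline mean, then a threshold computed from the Poisson model is safe. This holds for every sample size and every profile of individual risks with that mean.

\paragraph{Contributions.} Our main result, Theorem~\ref{th:main}, compares vectors of independent and identically distributed Poisson binomial, binomial and Poisson counts with a common mean. It orders their probabilities on every integral generalized polymatroid that contains the mean vector. There is no error term, the risks need not be small, and the mean may lie on the boundary of the region. Two consequences concern monitoring:
\begin{itemize}[noitemsep]
\item \textit{CUSUM charts.} If the reference value is an integer at least equal to the baseline mean, the three baseline run lengths are stochastically ordered at every threshold. For a non-integer reference value this can fail, but at thresholds of at least one it is repaired by adding one case (Corollary~\ref{cor:cusum}).
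\item \textit{Sequential tests.} The same ordering holds for the time at which the cumulative count leaves any pair of integer boundaries enclosing its mean (Corollary~\ref{cor:tube}).
\end{itemize}
We also examine the detection delay. The ordering suggested by the Poisson approximation can fail if the chart is left unchanged. Under Stoepker's outbreak assumption, and with equal risks within each sample, an elementary randomization restores it up to a rounding factor and one day (Proposition~\ref{prop:delay}).

\paragraph{Related work.} In dimension one, Theorem~\ref{th:main} is due to \citet[Theorem 5]{Hoeffding1956}, with the monotone passage to the Poisson limit due to \citet{Anderson1967}. \citet{Gleser1975} refined it through majorization; see \citet{Tang2023} for a survey. Like Hoeffding, we study a minimizer among risk vectors with a fixed sum. His argument uses that the probability is affine in each risk, which is lost as soon as there are two days.

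Hoeffding also compared expectations of convex functions. That part of his work has multivariate extensions \citep{Bickel1980}, and convex orderings are a standard tool for queues and risk processes \citep{Muller2002}. They do not order the probability of a region, whose indicator is neither convex nor concave. The identity of \citet{Spitzer1956}, together with the one-dimensional theorem, can be used to order the CUSUM statistic on one fixed day. The run length requires the joint law over all days. We are not aware of an earlier version of Hoeffding's probability inequality for polymatroids, curved boundaries or run lengths.

Run lengths of count CUSUM charts are usually computed numerically for one specified law \citep{Brook1972,Lucas1985}. Likelihood-ratio and e-detector arguments give general lower bounds \citep{Lorden1971,Ramdas2026}, whereas we identify the exact worst case. The least favorable laws of \citet{Unnikrishnan2011} rest on a stochastic ordering, which is absent between distinct count laws with equal means. Polymatroids go back to \citet{Edmonds1970}; for the generalized version see \citet{Frank1988} and \citet{Fujishige2005}.

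\section{Static sampling in several strata}\label{sec:static}

Consider $T$ independent surveys of the same design, for instance in $T$ regions or on $T$ days. Each survey examines $n$ independent subjects with risks $p=(p_1,\dots,p_n)\in[0,1]^n$. Its number of cases has the \emph{Poisson binomial} law, with generating function $\prod_i(1-p_i+p_iz)$. We write $\bbP_p$ when the counts $X_1,X_2,\dots$ are independent with this law. Similarly, $\bbP_{m,\lambda}$ and $\bbP_{\infty,\lambda}$ refer to independent $\Bin(m,\lambda/m)$ and $\Poi(\lambda)$ counts.

A surveillance rule specifies a region $K\subseteq\bbR^T$ in which $X=(X_1,\dots,X_T)$ raises no alarm. We now describe the regions we can treat. For a finite set $V$, a function $f:2^V\to\bbZ\cup\{+\infty\}$ is \emph{submodular} if
\[
f(A)+f(B)\ge f(A\cup B)+f(A\cap B)\quad\text{for all }A,B\subseteq V .
\]
We always assume $f(\emptyset)=0$ and $f(V)<\infty$. Write $x(A)=\sum_{t\in A}x_t$ and $[T]=\{1,\dots,T\}$. An \emph{integral generalized polymatroid} is a set of the form
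\begin{equation}\label{eq:gpoly}
K=\Big\{x\in\bbR^T:\ x(A)\le f(A)\text{ for all }A\subseteq\{0,\dots,T\},\text{ where }x_0=-x([T])\Big\},
\end{equation}
with $f$ submodular on $\{0,\dots,T\}$ and $f(\{0,\dots,T\})=0$. Sets containing the index $0$ express lower bounds, and the other sets express upper bounds. The integer points of such regions are also known as M$^\natural$-convex sets \citep{Murota2003}.

\begin{theorem}\label{th:main}
Let $p\in[0,1]^n$ and $\lambda=\sum_ip_i$. Let $K\subseteq\bbR^T$ be an integral generalized polymatroid containing $(\lambda,\dots,\lambda)$. Then, for every integer $m\ge n$,
\begin{equation}\label{eq:main}
\bbP_p(X\in K)\ \ge\ \bbP_{m,\lambda}(X\in K)\ \ge\ \bbP_{m+1,\lambda}(X\in K)\ \ge\ \bbP_{\infty,\lambda}(X\in K).
\end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proofs}. For $T=1$ the regions are intervals with integer or infinite endpoints, and \eqref{eq:main} is the classical result. Already there the condition on the mean is needed: on $\{x\le b\}$ with $b\le\lambda-1$ the inequalities are reversed.

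For larger $T$ the class includes the following regions \citep{Frank1988,Fujishige2005}.
\begin{itemize}[noitemsep]
\item Integer upper and lower limits on the totals over a family of sets, any two of which are nested or disjoint. An example is a rule with local, regional and national limits.
\item The regions $\{x:x(A)\le g(A)\text{ for all }A\subseteq[T]\}$, with $g$ integer-valued and submodular. Take $f=g$ on subsets of $[T]$, and $f=+\infty$ on proper subsets of $\{0,\dots,T\}$ containing $0$.
\end{itemize}
The second family includes matroid independence and Hall's condition. For example, let $g(A)$ be the number of beds accessible from the regions in $A$. If the expected demand can be served, then the Poisson model gives a lower bound for the probability that the actual demand can be served.

\begin{rem}\label{rem:convex}
Convexity cannot replace the hypothesis on $K$. Take $T=4$, $\lambda=1/2$ and $K=\{x:x_t+x_{t+1}\le1\text{ for }t=1,2,3\}$. This convex region contains the mean, which is the midpoint of its integer points $(1,0,1,0)$ and $(0,1,0,1)$. Yet
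\[
\bbP_{1,1/2}(X\in K)=\tfrac12\ <\ \tfrac{15}{4}e^{-2}=\bbP_{\infty,1/2}(X\in K).
\]
\end{rem}

\begin{rem}
A hypergeometric count from a sample of size $n$ is distributed as a sum of $n$ independent, possibly degenerate, Bernoulli variables \citep{Vatutin1982}. Theorem~\ref{th:main} therefore also applies to independent and identically distributed surveys that each sample without replacement.
\end{rem}

\section{Monitoring cases in a cohort}\label{sec:monitor}

We adopt the monitoring model of \citet{Stoepker2024}. A cohort of $n$ subjects is fixed in advance. Subject $i$ produces a case on each day with probability $p_i$, independently across subjects and days. Given the cohort, the daily counts thus have law $\bbP_p$. The CUSUM chart with reference value $k$ and threshold $h\ge0$ is
\[
C_0=0,\qquad C_t=\max(0,C_{t-1}+X_t-k),\qquad N_h=\inf\{t\ge1:C_t>h\}.
\]
The expectation of the run length $N_h$ is the average run length (ARL). The usual choice of $k$ lies between the baseline mean and the outbreak mean.

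\begin{corollary}\label{cor:cusum}
Let $p\in[0,1]^n$ and $\sum_ip_i\le\lambda\le k$. Let $m\ge\max(n,\lambda)$ be an integer.
\begin{enumerate}[label=(\roman*)]
\item If $k$ is an integer and $h\ge0$, then for every $T$,
\[
\bbP_p(N_h>T)\ge\bbP_{m,\lambda}(N_h>T)\ge\bbP_{\infty,\lambda}(N_h>T).
\]
\item If $k$ is real and $h\ge1$, then for every $T$,
\[
\bbP_p(N_{h+1}>T)\ge\max\big\{\bbP_{m,\lambda}(N_h>T),\ \bbP_{\infty,\lambda}(N_h>T)\big\}.
\]
\end{enumerate}
\end{corollary}

To apply this to canaries, let the reference sample have $n_2$ subjects with common baseline risk $\lambda_2$, and take $m=n_2$ and $\lambda=n_2\lambda_2$. Part (i) says that its threshold is valid for every cohort of at most $n_2$ subjects whose total baseline risk is at most $n_2\lambda_2$. The individual risks may be unequal and unknown. Summing over $T$ gives the corresponding inequalities for the ARL.

The bounds in (i) cannot be improved. The binomial bound is attained by $m$ equal risks, and the Poisson bound is its limit as $m\to\infty$. The usual Markov chain calculation for a Poisson CUSUM therefore gives the exact worst case over all cohorts with total risk at most $\lambda$.

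Integrality of $k$ cannot be dropped from (i). On nonnegative integer vectors, the region of Remark~\ref{rem:convex} is the event $\{N_h>4\}$ for $k=h=1/2$.

The theorem also covers tests based on the cumulative count $S_t=X_1+\dots+X_t$. The boundaries need not have any regularity.

\begin{corollary}\label{cor:tube}
Let $p\in[0,1]^n$, $\lambda=\sum_ip_i$ and $m\ge n$. Suppose $a_t\le\lambda t\le b_t$ for all $t$, where $a_t\in\bbZ\cup\{-\infty\}$ and $b_t\in\bbZ\cup\{+\infty\}$. Let $N=\inf\{t\ge1:S_t\notin[a_t,b_t]\}$. Then, for every $T$,
\[
\bbP_p(N>T)\ge\bbP_{m,\lambda}(N>T)\ge\bbP_{\infty,\lambda}(N>T).
\]
\end{corollary}

\paragraph{Detection delay.} Stoepker's approximate argument also suggests that the canary sample detects an outbreak no later on average. With an unchanged chart this can be false, as Section~\ref{sec:example} shows. It becomes nearly true if the chart is run on regrouped data.

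Suppose all $n_j$ subjects in sample $j\in\{1,2\}$ have daily risk $\lambda_j>0$ at baseline and $\omega_j>0$ during an outbreak. Write $\bbE_0$ for expectation at baseline, and $\bbE_1$ for expectation when the outbreak is present from the first day. Call a chart \emph{monotone} if increasing counts never postpones its alarm. CUSUM charts are monotone.

\begin{proposition}\label{prop:delay}
Assume $\omega_1\ge\omega_2$, $\omega_1/\omega_2\ge\lambda_1/\lambda_2$ and $n_1=\lfloor n_2\omega_2/\omega_1\rfloor\ge1$. Put $\eta=n_2\omega_2/(n_1\omega_1)$, so that $1\le\eta<1+1/n_1$. For every monotone chart on sample~2 with run length $N$, there is a randomized chart on the daily counts of sample~1 whose run length $N'$ satisfies
\[
\bbE_0N'\ge\bbE_0N,\qquad \bbE_1N'\le\eta\,\bbE_1N+1 .
\]
\end{proposition}

The construction depends on the risks only through $\omega_2/\omega_1$. If outbreaks multiply both baseline risks by the same factor, one chart therefore serves for all outbreak sizes.

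\section{A worked example}\label{sec:example}

Take a baseline mean of $0.8$ cases per day, an outbreak that multiplies all risks by $1.5$, and the chart with $k=1$ and $h=3$. The samples are kept small so that the calculation can be checked by hand. Before the alarm the chart has four states, and each ARL in Table~\ref{tb:arl} is obtained by solving four linear equations.

\begin{table}[ht]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
Daily counts & Baseline ARL & Outbreak ARL\\ \midrule
2 subjects with baseline risk $0.4$ & 201.7 & 16.2\\
4 subjects with baseline risk $0.2$ & 88.7 & 14.5\\
Poisson with baseline mean $0.8$ & 56.8 & 13.3\\ \bottomrule
\end{tabular}
\caption{Average run lengths in days, rounded to one decimal.}\label{tb:arl}
\end{table}

The baseline column is ordered as Corollary~\ref{cor:cusum} requires. That corollary also shows that no cohort with total risk at most $0.8$ has a baseline ARL below the Poisson entry.

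In the outbreak column the high-risk sample is the slowest, although the three expected counts are equal. Its smaller variance prevents false alarms, but also removes some early true alarms. For the outbreak in the table, Proposition~\ref{prop:delay} gives a chart on the two high-risk subjects that has the baseline ARL guarantee of the second row and an outbreak ARL at most one day above that row.

\section{Final remarks}

The guarantees above are conditional on the cohort, so $\lambda$ must bound its realized total risk. We do not justify replacing that total by its average over random cohorts, which is a second approximation in \citet{Stoepker2024}. We also assume independence across subjects and days. Overdispersed counts, and the negative binomial likelihood-ratio chart of his case study, are not covered.

Remark~\ref{rem:convex} shows that an extension to other convex charts needs a further hypothesis or some slack. It would be useful to know for which of them a bounded increase in the threshold suffices, as it does in Corollary~\ref{cor:cusum}(ii).

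\section{Mathematical derivations}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:main}}

We show that any nonconstant risk vector can be made more equal without increasing $\bbP_p(X\in K)$. Two lemmas are needed, and both are proved below. The first selects the direction in which to move. Throughout, $\pi_j=\bbP_p(X_1=j)$ for $j\in\bbZ$, and $y_+=\max(y,0)$.

\begin{lemma}\label{lem:direction}
Let $p\in(0,1)^n$ be nonconstant and let $\lambda=\sum_ip_i$. There are $v\in\bbR^n$, $c\in(0,1)$ and finitely supported real sequences $d,\tau,\rho$ on $\bbZ$, with $\tau,\rho\ge0$, having the following properties.
\begin{enumerate}[label=(\roman*)]
\item We have $\sum_iv_i=0$ and $\sum_ip_iv_i<0$. Moreover $v_i>0$ where $p_i$ is smallest, and $v_i<0$ where $p_i$ is largest.
\item Put $\kappa=c/(1-c)$, and let a dot denote the derivative with respect to $p$ in the direction $v$. For all $j\in\bbZ$,
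\begin{align}
c\,\dot\pi_j&=(j-\lambda)\pi_j-(1+\kappa)d_j,\label{eq:dot}\\
d_j+\kappa d_{j-1}&=(j-\lambda)\pi_j,\label{eq:pair}\\
\pi_j&=\tau_j+\kappa\tau_{j-1}+\rho_j,\label{eq:split}\\
d_j&\ge(j-\lambda)\tau_j+(j-\lambda)_+\rho_j.\label{eq:kernel}
\end{align}
\end{enumerate}
\end{lemma}

The second lemma turns these one-dimensional relations into an inequality in every dimension. For a finite set $W$, a point $x\in\bbZ^W$ and $t\in W$, define
\[
\pi(x)=\prod_{s\in W}\pi_{x_s},\qquad d^t(x)=d_{x_t}\prod_{s\in W\setminus\{t\}}\pi_{x_s}.
\]
These functions have finite support, so all sums below are finite. For $f$ submodular on $W$, let
\begin{align*}
Q(f)&=\{x\in\bbZ^W:\ x(A)\le f(A)\text{ for all }A\subseteq W,\ x(W)=f(W)\},\\
\Delta(f)&=\max_{A\subseteq W}\big(\lambda|A|-f(A)\big).
\end{align*}
The number $\Delta(f)\ge0$ measures how far the mean violates the constraints.

\begin{lemma}\label{lem:induction}
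Let $\lambda,\kappa,\pi,d$ be as in Lemma~\ref{lem:direction}, and let $W$ be a finite set with $0\notin W$.
\begin{enumerate}[label=(\roman*)]
\item For every submodular $f$ on $W$,
\[
\sum_{x\in Q(f)}\Big(\sum_{t\in W}d^t(x)+\Delta(f)\,\pi(x)\Big)\ge0 .
\]
\item Let $f$ be submodular on $V=W\cup\{0\}$. Let $\lambda_0\in\bbR$ be arbitrary, put $\lambda_t=\lambda$ for $t\in W$, and let $\Delta=\max_{A\subseteq V}(\lambda(A)-f(A))$, where $\lambda(A)=\sum_{t\in A}\lambda_t$. For $j\in\bbZ$ let $Q_j=\{x\in\bbZ^W:(j,x)\in Q(f)\}$ and
\[
u_j=\sum_{x\in Q_j}\pi(x),\qquad \gamma_j=\sum_{x\in Q_j}\Big(\sum_{t\in W}d^t(x)+\Delta\,\pi(x)\Big).
\]
Then $\gamma_j+\kappa\gamma_{j+1}\ge(\lambda_0-j)u_j$ for every $j$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The function $F(p)=\bbP_p(X\in K)$ is a polynomial in $p$. First let $p\in(0,1)^n$ be nonconstant with sum $\lambda$, and take $v$ from Lemma~\ref{lem:direction}. Apply Lemma~\ref{lem:induction}(ii) to the function $f$ in \eqref{eq:gpoly}, with $W=[T]$ and $\lambda_0=-\lambda T$. Since $K$ contains the mean, $\Delta=0$. The set $Q_j$ consists of the integer points of $K$ with $x([T])=-j$, so on it $\sum_t(x_t-\lambda)=\lambda_0-j$. By \eqref{eq:dot},
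\begin{equation}\label{eq:Fdot}
c\,\dot F=\sum_j\big[(\lambda_0-j)u_j-(1+\kappa)\gamma_j\big]
=\sum_j\big[(\lambda_0-j)u_j-\gamma_j-\kappa\gamma_{j+1}\big]\le0 .
\end{equation}

Now fix any $p\in(0,1)^n$ with sum $\lambda$, and choose $\delta>0$ with $p\in[\delta,1-\delta]^n$. For $\varepsilon>0$, minimize $F(p')+\varepsilon\sum_i(p_i')^2$ over the compact set of $p'\in[\delta,1-\delta]^n$ with sum $\lambda$. Suppose a minimizer is nonconstant. By Lemma~\ref{lem:direction}(i), a small step from it in its direction $v$ stays in the set. By that statement and \eqref{eq:Fdot}, the objective has a strictly negative derivative in this direction, a contradiction. The minimizer is therefore $(\lambda/n,\dots,\lambda/n)$. Letting $\varepsilon\downarrow0$ gives
\begin{equation}\label{eq:equal}
\bbP_p(X\in K)\ge\bbP_{n,\lambda}(X\in K).
\end{equation}
If $0<\lambda<n$, this extends by continuity to all $p\in[0,1]^n$ with sum $\lambda$. If $\lambda\in\{0,n\}$, it is trivial.

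Appending zeros to $p$ does not change $\bbP_p$, so \eqref{eq:equal} gives the first inequality in \eqref{eq:main}. Taking $p=(\lambda/m,\dots,\lambda/m,0)$ gives the second. The third follows because $\Bin(m,\lambda/m)$ converges to $\Poi(\lambda)$ in total variation.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:direction}}

Write $q_i=1-p_i$. Between two consecutive distinct values of the $p_i$, the function $c\mapsto\sum_ip_iq_i/(c-p_i)$ runs from $+\infty$ to $-\infty$. Let $c$ be a zero in such an interval, and put
\[
v_i=\frac{p_iq_i}{c-p_i}.
\]
Then $\sum_iv_i=0$ and $\sum_ip_iv_i=\sum_i(p_i-c)v_i=-\sum_ip_iq_i<0$. The signs of the $v_i$ are as required, which proves (i).

We identify sequences with their generating polynomials. Define
\[
G(z)=\prod_i(q_i+p_iz),\qquad \ell(z)=1+\kappa z,\qquad d(z)=(1-c)\sum_i\frac{v_i\,G(z)}{q_i+p_iz}.
\]
Note that
\[
\frac{(1-c)\ell(z)}{q_i+p_iz}=1+\frac{(c-p_i)(z-1)}{q_i+p_iz}.
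\]
Multiplying by $v_iG(z)$, summing over $i$ and using $\sum_iv_i=0$, we get
\begin{equation}\label{eq:elld}
\ell(z)d(z)=G(z)\sum_i\frac{p_iq_i(z-1)}{q_i+p_iz}=zG'(z)-\lambda G(z).
\end{equation}
This is \eqref{eq:pair}. Also $\dot G=(z-1)d/(1-c)$, so $c\,\dot G=\kappa(z-1)d=\ell d-(1+\kappa)d$. This is \eqref{eq:dot}.

Next write each factor of $G$ as a sum of two terms:
\[
q_i+p_iz=
\begin{cases}
q_i\,\ell(z)+(p_i-\kappa q_i)\,z&\text{if }p_i>c,\\
(p_i/\kappa)\,\ell(z)+(q_i-p_i/\kappa)&\text{if }p_i<c.
\end{cases}
\]
All four coefficients are positive. Let $r=\#\{i:p_i>c\}$, so $1\le r\le n-1$. Expand the product, and group the terms according to whether they contain zero, one, or at least two factors $\ell$. This gives
\[
G=\beta z^r+\ell\cdot(\alpha_1z^{r-1}+\alpha_2z^r)+\ell^2H,
\]
where $\beta,\alpha_1,\alpha_2>0$ and $H$ is a polynomial with nonnegative coefficients. Put
\[
\tau=\alpha_1z^{r-1}+\alpha_2z^r+\ell H,\qquad \rho=\beta z^r .
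\]
Then $G=\ell\tau+\rho$, which is \eqref{eq:split}. Substituting this into \eqref{eq:elld} yields
\[
\ell\cdot\big[d-(z\tau'-\lambda\tau)-\kappa zH\big]=z^r\big[(r-\lambda)\beta+\kappa\alpha_1+\kappa\alpha_2z\big].
\]
The left side vanishes at $z=-1/\kappa$. Hence $\alpha_2=(r-\lambda)\beta+\kappa\alpha_1$, and the right side equals $\alpha_2z^r\ell$. Therefore
\[
d-(z\tau'-\lambda\tau)=\kappa zH+\alpha_2z^r .
\]
Since $\alpha_2>0$ and $\alpha_2>(r-\lambda)\beta$, we have $\alpha_2\ge(r-\lambda)_+\beta$. Comparing coefficients proves \eqref{eq:kernel}. \qed

\subsection{Proof of Lemma~\ref{lem:induction}}

We first recall two standard facts about a submodular function $f$ on a set $V$. Call $A$ \emph{tight} at $x\in Q(f)$ if $x(A)=f(A)$, and let $e_t$ denote the $t$-th unit vector.

\begin{enumerate}[label=(F\arabic*)]
\item The tight sets include $\emptyset$ and $V$, and by submodularity are closed under union and intersection. By integrality, for $s\ne t$ the point $x-e_s+e_t$ lies in $Q(f)$ if and only if no set tight at $x$ contains $t$ but not $s$.
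\item Suppose $f(A)<\infty$. Let $f_A$ be the restriction of $f$ to subsets of $A$, and let $f^A(B)=f(A\cup B)-f(A)$ for $B\subseteq V\setminus A$. Both functions are submodular. The points of $Q(f)$ at which $A$ is tight form the product $Q(f_A)\times Q(f^A)$. One inclusion is immediate. For the other, a point of the product satisfies $x(B)\le f(B\cap A)+f(B\cup A)-f(A)\le f(B)$ for all $B\subseteq V$.
\end{enumerate}

We prove both parts of the lemma together, by induction on $|W|$. Part (i) is trivial for $W=\emptyset$.

\paragraph{Step 1: part (i) for all sizes up to $|W|$ implies part (ii) for $W$.}
Fix $j$. For $x\in Q_j$, let $A(x)$ be the smallest set that is tight at $(j,x)$ and contains $0$. For $y\in Q_{j+1}$, let $B(y)$ be the largest set that is tight at $(j+1,y)$ and does not contain $0$. By (F1), for $t\in W$,
\[
x-e_t\in Q_{j+1}\iff t\in A(x),\qquad\quad y+e_t\in Q_j\iff t\notin B(y).
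\]
Thus $(x,t)\mapsto(x-e_t,t)$ is a bijection from the pairs with $t\in A(x)\cap W$ to the pairs $(y,t)$ with $t\in W\setminus B(y)$. On matched pairs, \eqref{eq:pair} gives
\[
d^t(x)+\kappa\,d^t(x-e_t)=(x_t-\lambda)\pi(x).
\]
Separating matched from unmatched terms, we obtain $\gamma_j+\kappa\gamma_{j+1}=\Sigma_1+\Sigma_2+\kappa\Sigma_3$, where
\begin{align*}
\Sigma_1&=\sum_{x\in Q_j}\pi(x)\sum_{t\in A(x)\cap W}(x_t-\lambda),\\
\Sigma_2&=\sum_{x\in Q_j}\Big(\sum_{t\in W\setminus A(x)}d^t(x)+\Delta\,\pi(x)\Big),\\
\Sigma_3&=\sum_{y\in Q_{j+1}}\Big(\sum_{t\in B(y)}d^t(y)+\Delta\,\pi(y)\Big).
\end{align*}
Put $\sigma(A)=f(A)-\lambda(A)$. Since $A(x)$ is tight and contains $0$,
\begin{equation}\label{eq:S1}
\Sigma_1=(\lambda_0-j)u_j+\sum_{x\in Q_j}\sigma(A(x))\,\pi(x).
\end{equation}

In $\Sigma_2$, group the points by the set $A=A(x)$ and by their coordinates in $A$. Given that $A$ is tight, its minimality is a condition on the coordinates in $A$ alone. By (F2), within each nonempty group the remaining coordinates therefore range over all of $Q(f^A)$. The ground set of $f^A$ is $W\setminus A$, and
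\[
\Delta(f^A)=\max_{B\subseteq W\setminus A}\big(\lambda(A\cup B)-f(A\cup B)\big)+\sigma(A)\le\Delta+\sigma(A).
\]
The fixed coordinates contribute a common nonnegative factor. Applying part (i) to $f^A$ in each group gives
\begin{equation}\label{eq:S2}
\Sigma_2\ge-\sum_{x\in Q_j}\sigma(A(x))\,\pi(x).
\end{equation}

In $\Sigma_3$, group the points by the set $B=B(y)$ and by their coordinates outside $B$. Given that $B$ is tight, its maximality means that no strictly larger subset of $W$ is tight. This is a condition on the coordinates outside $B$ alone. By (F2), within each nonempty group the coordinates in $B$ range over all of $Q(f_B)$. As $\Delta(f_B)\le\Delta$, part (i) gives $\Sigma_3\ge0$. Adding \eqref{eq:S1} and \eqref{eq:S2} proves (ii).

\paragraph{Step 2: parts (i) and (ii) for $W$ imply part (i) for one more element.}
Label the extra element $0$, and let $f$ be submodular on $V=W\cup\{0\}$. Use the notation of (ii) with $\lambda_0=\lambda$, so that $\Delta=\Delta(f)$. Splitting the sum in (i) according to the coordinate $x_0=j$, we must show that
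\begin{equation}\label{eq:goal}
\sum_j(d_ju_j+\pi_j\gamma_j)\ge0 .
\end{equation}

If $Q_j$ is nonempty, then $Q_j=Q(f_j)$ for the function
\[
f_j(A)=\min\{f(A),\ f(A\cup\{0\})-j\},\qquad A\subseteq W .
\]
Indeed, nonemptiness gives $f_j(\emptyset)=0$ and $f_j(W)=f(V)-j$. The function $f_j$ is submodular because it is obtained from the submodular function $A\mapsto f(A)-j\ind{0\in A}$ by minimizing over whether $0$ is included. Its definition shows that $\Delta(f_j)\le\Delta+(j-\lambda)_+$. Part (i) for $f_j$ therefore gives
\begin{equation}\label{eq:slice}
\gamma_j\ge-(j-\lambda)_+u_j .
\end{equation}
This also holds when $Q_j$ is empty.

Using \eqref{eq:split}, and then (ii), \eqref{eq:slice} and $\tau,\rho\ge0$, we find
\begin{align*}
\sum_j(d_ju_j+\pi_j\gamma_j)
&=\sum_j\big[d_ju_j+\tau_j(\gamma_j+\kappa\gamma_{j+1})+\rho_j\gamma_j\big]\\
&\ge\sum_j\big[d_j-(j-\lambda)\tau_j-(j-\lambda)_+\rho_j\big]u_j .
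\end{align*}
Every term of the last sum is nonnegative by \eqref{eq:kernel}. This proves \eqref{eq:goal} and completes the induction. \qed

\subsection{Proofs of Corollaries~\ref{cor:cusum} and~\ref{cor:tube}}

\begin{proof}[Proof of Corollary~\ref{cor:cusum}]
Append zeros to $p$ until it has length $m$, and then increase its entries until they sum to $\lambda$. The counts increase stochastically, so the run length decreases stochastically. We may thus assume $n=m$ and $\sum_ip_i=\lambda$.

The CUSUM recursion shows that $N_h>T$ if and only if
\begin{equation}\label{eq:windows}
X_{s+1}+\dots+X_t\le h+k(t-s)\quad\text{for all }0\le s<t\le T .
\end{equation}
For integers $a_t\le b_t$, $t=0,\dots,T$, define on subsets of $[T]$
\[
g(A)=\sum_{t\in A}(a_t-a_{t-1})+\sum_{t=1}^T(b_t-a_t)\,\ind{t\in A,\ t+1\notin A}.
\]
The first sum is additive and each indicator is submodular, so $g$ is submodular. It equals $b_t-a_s$ on $\{s+1,\dots,t\}$, and it is additive over the maximal intervals of $A$. Hence
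\[
K_{a,b}=\{x\in\bbR^T:\ x_{s+1}+\dots+x_t\le b_t-a_s\text{ for all }0\le s<t\le T\}
\]
equals $\{x:x(A)\le g(A)\text{ for all }A\}$ and is an integral generalized polymatroid.

For (i), take $a_t=kt$ and $b_t=kt+\lfloor h\rfloor$. Then $\{N_h>T\}=\{X\in K_{a,b}\}$, and $K_{a,b}$ contains the mean because $\lambda\le k$. Theorem~\ref{th:main} applies.

For (ii), take $a_t=\lceil kt\rceil$ and $b_t=\lfloor kt+h+1\rfloor$. Then
\[
h-1+k(t-s)<b_t-a_s\le h+1+k(t-s).
\]
Since $h\ge1$ and $\lambda\le k$, the region $K_{a,b}$ contains the mean. Since the counts are integers, \eqref{eq:windows} gives
\[
\{N_h>T\}\subseteq\{X\in K_{a,b}\}\subseteq\{N_{h+1}>T\}.
\]
Applying Theorem~\ref{th:main} to the middle event finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tube}]
Identify the index $T+1$ with $0$. With the convention $\infty\cdot0=0$, define on subsets of $\{0,\dots,T\}$
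\[
f(A)=\sum_{t=1}^T\Big(b_t\,\ind{t\in A,\ t+1\notin A}-a_t\,\ind{t\notin A,\ t+1\in A}\Big).
\]
Each summand is submodular because $a_t\le b_t$, and $f$ vanishes on the empty and the full set. For $x\in\bbR^T$ with partial sums $s_t$, and $x_0=-s_T$, summation by parts gives
\[
x(A)=\sum_{t=1}^Ts_t\big(\ind{t\in A}-\ind{t+1\in A}\big).
\]
So $a_t\le s_t\le b_t$ for all $t\le T$ implies $x(A)\le f(A)$ for all $A$. The converse follows by taking $A=[t]$ and its complement. The event $\{N>T\}$ is thus given by a region of the form \eqref{eq:gpoly}. This region contains the mean, and Theorem~\ref{th:main} applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:delay}}

The argument combines binomial thinning with Wald's identity. Let $\theta=\omega_2/\omega_1\le1$, and let $w\in\{\lambda_1,\omega_1\}$ be the true risk in sample~1. On each day, place the observed cases uniformly at random in $n_1$ slots. Concatenating the days produces a sequence of independent Bernoulli$(w)$ variables.

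Independently draw $M_1,M_2,\dots$ from $\Bin(n_2,\theta)$. Let $Y_s$ be the sum of the next $M_s$ unused entries of the sequence. The pairs $(M_s,Y_s)$ are independent and identically distributed, with $Y_s\sim\Bin(n_2,\theta w)$. Run the given chart on $Y_1,Y_2,\dots$ and call its run length $\widetilde N$. It uses $L=M_1+\dots+M_{\widetilde N}$ entries, so its alarm can be issued on day
\[
N'=\max\{1,\lceil L/n_1\rceil\}.
\]
This is a stopping time for the daily counts and the auxiliary randomization, and $L/n_1\le N'\le L/n_1+1$. Wald's identity for nonnegative summands, which remains valid for infinite expectations, gives $\bbE L=n_2\theta\,\bbE\widetilde N$. Under either value of $w$, therefore,
\[
\eta\,\bbE\widetilde N\le\bbE N'\le\eta\,\bbE\widetilde N+1 .
\]
During the outbreak $\theta w=\omega_2$, so $\bbE_1\widetilde N=\bbE_1N$. At baseline $\theta w\le\lambda_2$, so monotonicity gives $\bbE_0\widetilde N\ge\bbE_0N$. Since $\eta\ge1$, both claims follow. \qed

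\end{document}
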